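\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Honest Confidence Intervals of Optimal Length for Cointegrating Regressions with Many Candidate Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precisely one cointegrating coefficient can be learned when $q$ out of $n$ candidate $I(1)$ controls matter and $n$ may far exceed the sample size $T$. The regressor increments and the error form a linear process with independent sub-Gaussian innovations and $\nu$-summable coefficients, $\nu\ge1$. The long-run covariance is unknown and well conditioned, one row of the long-run precision matrix of the regressors is approximately sparse, and the regressors may be endogenous. Suppose that coverage is required in all models with at most $\bar q$ controls, where $n\to\infty$, $\bar q\log n=o(T)$ and $\bar q\le n^{1/2-\kappa}$ for some $\kappa>0$. We show that the smallest worst-case length over models with $q\le\bar q$ controls has exact order
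\[
\frac{\sqrt{q\log n}}{T}+\frac{q\log n}{T}\Big(\frac{\bar q\log n}{T}\Big)^{\nu/(2\nu+1)} .
\]
One interval, computed by convex programming from the data, $\bar q$ and the constants of the model, attains this order for every $q$. Its $t$-ratio is uniformly asymptotically normal if $\bar q\log n=o(T^{2\nu/(4\nu+1)})$. The oracle order $1/T$ cannot be reached uniformly, even for $q=1$. A version of the interval remains valid under local-to-unity roots.
\end{abstract}

\section{Introduction}

Long-run relations are now often estimated from databases that hold more trending series than dates. The analyst has to pick a few controls and then report an interval for the coefficient of interest. Three routes to such an interval have been proposed: an oracle property, lag augmentation, and debiasing with instruments of reduced persistence. The first keeps the fast rate of cointegration but gives no uniform guarantee. The other two give up a power of the sample size.

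The oracle route was taken by \citet{mendes2011}, who studies the adaptive Lasso with many $I(1)$ and $I(0)$ candidates and proposes to test hypotheses as if the selected model had been given. Later work on selection and estimation with persistent regressors includes \citet{smeekes2021}, \citet{lee2022}, \citet{mei2024} and \citet{chen2026}. An oracle property needs the nonzero coefficients to be large enough to be found, and intervals based on it can undercover badly when they are not \citep{leeb2005}. With integrated controls, a missed variable leaves a stochastic trend in the error.

Methods that do not rely on perfect selection were developed for independent data by \citet{zhang2014}, \citet{vandegeer2014} and \citet{belloni2014}. \citet{hecq2023} extend double selection to integrated series by adding lags, which leads to inference at the rate $\sqrt T$. The closest work to ours is \citet{gao2024}, who debias the Lasso with a mildly integrated instrument. Their standard error for a persistent regressor is of order $T^{-(1+\vartheta)/2}$, where $\vartheta<1$ is a fixed exponent that governs the instrument.

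For independent Gaussian regressors with unknown covariance, the limits of inference are known. \citet{cai2017} show that an interval which covers in all models with $\bar q$ of $n$ controls needs length of order $T^{-1/2}+\bar q\log n/T$, even when the true model is much smaller. We know of no counterpart for integrated regressors. In particular, it has not been known how much of the superconsistency of least squares survives the search for controls.

In this paper we answer this question up to constants. We work with a sub-Gaussian linear process whose coefficients are $\nu$-summable. Its long-run covariance is well conditioned, and the relevant row of the long-run precision matrix is approximately sparse. Write $m=q\log n$ and $\bar m=\bar q\log n$, and let $\bar m=o(T)$. Among intervals that cover in all models with $\bar q$ controls, the best worst-case length in models with $q$ controls is of order
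\begin{equation}\label{eq:rate}
R(m)=\frac{\sqrt m}{T}+\frac{m\,\delta}{T},\qquad \delta=\Big(\frac{\bar m}{T}\Big)^{\nu/(2\nu+1)} .
\end{equation}
The lower bound also requires $\bar q\le n^{1/2-\kappa}$. When $\bar m$ grows like a power of $\log T$, the length is $1/T$ up to logarithms, which improves on the earlier rates by a power of $T$.

The result differs from the cross-sectional one in two ways. First, the search is never free. The factor $\sqrt{\log n}$ appears with a single relevant control and a known covariance. Second, the length is governed mainly by the actual sparsity $q$, and $\bar q$ enters only through the small factor $\delta$. Both facts have the same cause. An error in the estimated coefficients adds a random walk to the residual. The data reveal the size of that random walk well before they reveal which candidates generate it.

Several ingredients are borrowed. Low-frequency averages are used for fixed-dimensional cointegration by \citet{muller2013} and \citet{hwang2018}, and \citet{mei2024} use about $q\log n$ low frequencies to bound a restricted eigenvalue. Debiasing on a separate sample, with a known design covariance, appears in \citet{javanmard2018}. Measuring the error of a pilot estimator on fresh data is used by \citet{nickl2013}. Our lower bound compares a sparse mixture with a model of inflated noise, as in \citet{ingster2010} and \citet{reeves2019}, and hides a correlation between the regressor of interest and the controls, as in \citet{cai2017}. Here the inflated noise is a stochastic trend, and the correlation is hidden at low frequencies.

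Throughout, we know which candidates are integrated or nearly so, and these candidates are not cointegrated among themselves. In the first respect, and in allowing heavier tails, the framework of \citet{gao2024} is wider than ours. On the other hand, we allow endogenous regressors, nearly exponentially many candidates and any $\bar q=o(T/\log n)$.

Section \ref{model} sets out the model and the estimator, and Section \ref{asymp} states the results. Section \ref{algo} completes the description of the procedure. Section \ref{conclusion} concludes, and the appendix contains the proofs.

\section{Debiased Cointegration}\label{model}

We observe $y_t\in\R$ and $x_t\in\R^n$, $t=1,\dots,T$, generated by
\begin{equation}\label{eq:model}
y_t=\mu+\beta'x_t+u_t,\qquad x_t=\Phi x_{t-1}+v_t,\qquad x_0=0 .
\end{equation}
The intercept $\mu$ and the vector $\beta$ are unknown, and the parameter of interest is $\beta_1$. The main case is $\Phi=I$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\iota=(1,0,\dots,0)'$ and $\Delta x_t=x_t-x_{t-1}$. The constants $K\ge2$ and $\nu\in[1,\infty]$ are fixed, while $n$ and the integers $1\le q\le\bar q<n$ may depend on $T$.

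\begin{assumption}[DGP]\label{a:dgp}
We have $(v_t',u_t)'=\sum_{l\ge0}B_l\eps_{t-l}$, where $\eps_t$ has any finite dimension and
\begin{enumerate}
\item all coordinates of all $\eps_t$ are independent, with mean zero, variance one and $\E\exp(\eps_{it}^2/K^2)\le2$;
\item $\sum_{l\ge0}\max(1,l)^\nu\|B_l\|\le K$;
\item $B=\sum_{l\ge0}B_l$ satisfies $BB'\succeq K^{-1}I$;
\item the long-run covariance $\Omega$ of $v_t$, which is the leading $n\times n$ block of $BB'$, satisfies $\|\Omega^{-1}\iota\|_1\le K\sqrt{\bar q}$.
\end{enumerate}
\end{assumption}

Condition 2 is a summability condition of the kind used by \citet{phillips1992}. For $\nu=\infty$ it means that $B_l=0$ for $l\ge2$, and we read $\nu/(2\nu+1)$ as $1/2$ and $1/(2\nu+1)$ as $0$. Condition 4 holds if the first row of $\Omega^{-1}$ has at most $\bar q$ nonzero entries, or absolute sum at most $K$. The error may be correlated with past, present and future increments.

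Stationary regressors need no separate treatment. Suppose the error is $\gamma'z_t+u_t^0$, where $(v_t',z_t',u_t^0)'$ satisfies conditions 1--3 and $\|\gamma\|$ is bounded. Then $(v_t',u_t)'$ satisfies them with a larger $K$, whatever the dimension or sparsity of $\gamma$.

\begin{assumption}[Dimensions]\label{a:dim}
As $T\to\infty$, we have $n\to\infty$ and $\bar m/T\to0$.
\end{assumption}

Let $\cP(q)$ be the set of processes \eqref{eq:model} that satisfy Assumption \ref{a:dgp}, with $\Phi=I$ and at most $q$ nonzero entries among $\beta_2,\dots,\beta_n$. The nonzero entries may have any size. Let $\cP^+(q)$ be the larger set in which $\Phi$ is any matrix with $\|\Phi-I\|\le K/T$. Let $\cP^0(q)\subset\cP(q)$ be the set in which $(v_t',u_t)'$ is i.i.d.\ $N(0,I)$.

\begin{definition}[Honesty]
A sequence of intervals $\CI$ is honest at level $1-\alpha$ over a class $\cP$ if
\[
\liminf_{T\to\infty}\ \inf_{P\in\cP}P(\beta_1\in\CI)\ge1-\alpha .
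\]
\end{definition}

Our estimator works with block contrasts. Divide the first $3T_0$ dates, $T_0=\lfloor T/3\rfloor$, into three consecutive segments of length $T_0$. Given an integer $k$, take $k$ disjoint blocks $\{t_j+1,\dots,t_j+b\}$ of length $b=\lfloor T_0/k\rfloor\ge5$ within a segment. Put
\[
p_i=\cos\frac{2\pi(i-1)}{b}-\cos\frac{4\pi(i-1)}{b},\qquad \psi_i=p_i-p_{i+1},\qquad
\tilde y_j=\frac1{\sqrt b}\sum_{i=1}^b\psi_i\,y_{t_j+i},
\]
and define $\tilde x_j$ and $\tilde u_j$ in the same way. We have $p_1=p_{b+1}=0$, $\sum_{i\le b}p_i=0$ and $\sum_{i\le b}p_i^2=b$. Stacking the blocks and summing by parts gives
\begin{equation}\label{eq:contrast}
\tilde Y=\tilde X\beta+\tilde U,\qquad \tilde x_j=\frac1{\sqrt b}\sum_{i=1}^bp_i\,\Delta x_{t_j+i}.
\end{equation}
This is a regression with $k$ nearly independent observations. Its regressors have covariance close to $\Omega$, and its errors are of size $k/T$. The two are nearly uncorrelated even under endogeneity, because $p$ and $\psi$ are nearly orthogonal.

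The first segment supplies a pilot estimate $\hat\beta^{(k)}$ for each $k$ in a grid, and an estimate $\hat a$ of $\Omega^{-1}\iota$. The second segment selects $\hat k$. From the contrasts of the third segment with $k=\hat k$, we form
\begin{equation}\label{eq:estimator}
w=\tilde X\hat a,\qquad e=\tilde Y-\tilde X\hat\beta^{(\hat k)},\qquad
\check\beta_1=\hat\beta_1^{(\hat k)}+\frac{w'e}{\hat k}.
\end{equation}

To see what to expect, suppose that the pilot has Euclidean error $\tau$. The entries of $e$ are then of size $\tau+k/T$, so the standard deviation of $\check\beta_1$ is about $(\tau+k/T)/\sqrt k$. At $k\approx\tau T$ this equals $\sqrt{\tau/T}$. Estimating $\Omega$ adds a bias of order $\tau\delta$. With $\tau\approx m/T$ we arrive at \eqref{eq:rate}.

\section{Honesty and Optimal Length}\label{asymp}

The grid of block counts is
\[
\cK=\{2^ik_0:\ i=0,1,\dots\}\cap[1,4A^3\bar m],
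\]
where $A$ is a fixed positive integer. A \emph{pilot} is any function of the data in the first segment, with values in $\R^n$ and at most $4\bar q$ nonzero entries. The weights $\hat a$, the choice $\hat k$, the standard error $\hat s$ and the interval $\CI$ are given by \eqref{eq:ahat}, \eqref{eq:khat} and \eqref{eq:ci} below. We write $|\CI|$ for the length.

\begin{assumption}[Grid]\label{a:grid}
The integer $k_0$ satisfies $k_0\to\infty$ and $k_0\le\bar m$. For statements about $\cP^+$, also $k_0^2/\bar m\to\infty$.
\end{assumption}

The first result holds for arbitrary pilots. A poor pilot makes the interval longer but does not affect its validity.

\begin{theorem}[Honesty]\label{thm:honest}
Let Assumptions \ref{a:dgp}--\ref{a:grid} hold, let $\alpha\in(0,1)$, and let the constant $D$ in \eqref{eq:ci} be sufficiently large in terms of $K$, $\nu$ and $A$. For any pilots $\hat\beta^{(k)}$, $k\in\cK$, the following hold uniformly over $\cP(\bar q)$, or over $\cP^+(\bar q)$.
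\begin{enumerate}
\item[(i)] $P(\beta_1\in\CI)\ge1-\alpha-o(1)$.
\item[(ii)] For a constant $C$, with probability tending to one,
\[
|\CI|\le C\min_{k\in\cK}\Big(\|\hat\beta^{(k)}-\beta\|+\frac kT\Big)\Big(\frac1{\sqrt k}+\delta\Big).
\]
\item[(iii)] If $\bar m\delta^2\to0$, then $(\check\beta_1-\beta_1)/\hat s\Rightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Attainable Length]\label{thm:upper}
In the setting of Theorem \ref{thm:honest}, use the pilots \eqref{eq:pilot}, with $A$ sufficiently large in terms of $K$. There is a constant $C$ such that, for every sequence $1\le q\le\bar q$,
\[
\inf_{P\in\cP(q)}P\big(|\CI|\le C\,R(\max(m,k_0))\big)\to1,
\]
and likewise for $\cP^+(q)$. In particular, with $k_0\le\log n$ the length over $\cP(q)$ is at most $C\,R(m)$. The procedure does not use $q$.
\end{theorem}

No procedure can improve on this order, whatever its computational cost.

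\begin{theorem}[Lower Bound]\label{thm:lower}
Let Assumption \ref{a:dim} hold, let $1\le q\le\bar q\le n^{1/2-\kappa}$ for a fixed $\kappa>0$, and let $\alpha<1/2$. There is $c_*>0$, depending only on $\alpha$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] Every sequence of intervals that is honest at level $1-\alpha$ over $\cP(\bar q)$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{P\in\cP^0(q)}P\big(|\CI|\ge c_*R(m)\big)\ge\tfrac12-\alpha .
\]
If it is honest only over $\cP^0(q)$, the same holds with $\sqrt m/T$ in place of $R(m)$.
\item[(ii)] If a sequence of intervals has length $o_p(\sqrt m/T)$ uniformly over $\cP^0(q)$, then its smallest coverage probability over $\cP^0(q)$ tends to zero.
\end{enumerate}
\end{theorem}

We draw four consequences, under the conditions of these theorems.

\emph{The minimax length.} Taking $q=\bar q$, the optimal order is
\[
\frac{\sqrt{\bar m}}{T}+\Big(\frac{\bar m}{T}\Big)^{(3\nu+1)/(2\nu+1)} .
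\]
The two terms cross at $\bar m\asymp T^{2\nu/(4\nu+1)}$. When $\bar m$ is of smaller order, Theorem \ref{thm:honest}(iii) applies, and the usual normal interval is asymptotically exact and rate optimal. When $\bar m$ is of larger order, the difficulty of estimating the long-run covariance determines the length. For $\nu=\infty$ the crossing is at $\sqrt T$.

\emph{Adaptation.} If $m\delta^2=O(1)$, the length is of order $\sqrt m/T$. This could not be improved by knowing $q$, the covariance structure and the Gaussian law of the innovations. For example, if $n$ is polynomial in $T$ and $\bar q\le T^{0.99}$, the interval has length of order $\sqrt{\log n}/T$ in every model with a bounded number of controls.

\emph{The oracle property.} For fixed $q$, least squares on the true model gives an interval of length $O_p(1/T)$. By Theorem \ref{thm:lower}(ii), any feasible interval that has this order of length throughout $\cP^0(q)$ has worst-case coverage tending to zero. The oracle order can nevertheless be approached honestly at those parameters where selection works. Take $k_0\le\log n$ with $k_0\delta^2=O(1)$. Use the estimator of one's choice as the pilot at $k_0$, and \eqref{eq:pilot} at the other grid points. Honesty and the bound $R(m)$ are unaffected. Along any sequence of processes for which that estimator has error $O_p(1/T)$, Theorem \ref{thm:honest}(ii) gives length $O_p(\sqrt{k_0}/T)$, and $k_0$ may diverge arbitrarily slowly.

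\emph{Near unit roots.} Standard cointegration tests can be seriously distorted when roots are only close to one \citep{elliott1998}. With $k_0=\lfloor\bar m\rfloor$, our interval is honest over $\cP^+(\bar q)$ and has the minimax length $R(\bar m)$, without estimating $\Phi$. In this larger class we prove adaptation to a smaller $q$ only when $m$ is at least of order $k_0$.

\section{Implementation}\label{algo}

\subsection{Algorithm}

For $a\in\R^n$ define a norm and its dual by
\[
\|a\|_*=\|a\|+\frac{\|a\|_1}{\sqrt{\bar q}},\qquad \|g\|^*=\max_{\|a\|_*\le1}g'a .
\]
Estimate $\Omega$ from the first segment by a truncated lag window,
\[
\hat\Omega=\frac1{T_0}\sum_{t,t'\le T_0,\ |t-t'|\le\ell}\Delta x_t\,\Delta x_{t'}',\qquad
\ell=\big\lfloor (T/\bar m)^{1/(2\nu+1)}\big\rfloor .
\]
In the spirit of \citet{cai2011}, take
\begin{equation}\label{eq:ahat}
\hat a\in\arg\min\big\{\|\hat\Omega a-\iota\|^*:\ \|a\|_*\le2K\big\}.
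\end{equation}
This is a second-order cone program, and $\hat\Omega$ need not be positive semidefinite.

The default pilots are truncated square-root Lasso estimates \citep{belloni2011}. For $k\in\cK$ let $r=\lfloor k/(A^3\log n)\rfloor\le4\bar q$. If $r=0$, set $\hat\beta^{(k)}=0$. Otherwise, use the $k$ contrasts of the first segment to compute
\begin{equation}\label{eq:pilot}
\tilde\beta\in\arg\min_{\theta\in\R^n}\Big\{\frac{\|\tilde Y-\tilde X\theta\|}{\sqrt k}+\frac{\|\theta\|_1}{\sqrt{Ar}}\Big\},
\end{equation}
and let $\hat\beta^{(k)}$ keep the $r$ entries of $\tilde\beta$ that are largest in absolute value. Ties are broken by any measurable rule.

\subsection{Standard Error Formula}

With $w$ and $e$ from \eqref{eq:estimator}, and $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, put
\begin{equation}\label{eq:ci}
\hat s^2=\frac{\|w\|^2\|e\|^2+(w'e)^2}{\hat k^3},\qquad
\CI=\check\beta_1\pm\hat s\,\big(z_{\alpha/2}+D\delta\sqrt{\hat k}\big).
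\end{equation}
The residual contrasts contain the stationary error and also the stochastic trend that the pilot has missed. Hence $\hat s$ accounts for selection mistakes. The term involving $D$ covers the bias, and it can be dropped when $\bar m\delta^2\to0$.

\subsection{Choosing the regularization parameters}

For each $k\in\cK$, form the $k$ contrasts of the second segment and set
\begin{equation}\label{eq:khat}
\hat\sigma_k=\frac{\|\tilde Y-\tilde X\hat\beta^{(k)}\|}{\sqrt k},\qquad
\hat k\in\arg\min_{k\in\cK}\hat\sigma_k\Big(\frac1{\sqrt k}+\delta\Big).
\end{equation}
The criterion estimates the length of the interval up to a constant factor. It selects the block length and the penalty level together. The remaining inputs are $\bar q$, $\nu$, $K$, $k_0$, and the constants $A$ and $D$. We have not optimized these constants, and we report no simulations.

\section{Conclusion}\label{conclusion}

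Under Assumptions \ref{a:dgp} and \ref{a:dim}, and for $\bar q\le n^{1/2-\kappa}$, the best length of an honest interval for a cointegrating coefficient is of order \eqref{eq:rate}. Superconsistency largely survives the search for controls. Its cost is a factor $\sqrt{q\log n}$ until $m\delta^2$ becomes large, and from then on the long-run covariance is the obstacle. No lower bound on the nonzero coefficients, irrepresentable condition or exogeneity is needed.

We leave open the sharp constant, the lower bound for denser models, and the optimal length without condition 4 of Assumption \ref{a:dgp}. Cointegration among the candidates themselves also remains to be treated.

\appendix
\section{Proof of theorems \ref{thm:honest} and \ref{thm:upper}}

Constants $C$ may change from line to line and depend only on $K$, $\nu$, $\alpha$ and $A$. The relation $\asymp$ means equality up to such constants. All limits are uniform over the class of processes and over $k\in\cK$, and ``w.h.p.'' means with probability tending to one. We set $\chi=0$ for statements about $\cP$ and $\chi=1$ for statements about $\cP^+$. Since $\delta\ge(\bar m/T)^{1/2}$, we have $\bar m/T=o(\delta)$. Also $b\asymp T/k\to\infty$.

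We use three standard tools. Let $\eps$ stack all the innovations. The Hanson--Wright inequality \citep{rudelson2013} states that, for a fixed matrix $Q$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:HW}
|\eps'Q\eps-\E\eps'Q\eps|\le C\big(\|Q\|_F\sqrt x+\|Q\|x\big),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm and $C$ depends only on $K$. It extends by truncation to the finite-rank forms in infinitely many innovations used below. In particular, if $F$ has $k$ rows, then with the same probability
\begin{equation}\label{eq:norm}
\|F\eps\|\le C\|F\|\sqrt{k+x}.
\end{equation}

Second, the $r$-sparse unit vectors have a $1/4$-net, built support by support, with at most $(9n)^r$ points. The supremum over these vectors of a seminorm, or of the absolute value of a bilinear or quadratic form, is at most twice the corresponding maximum over the net.

Third, sorting the entries of $a\in\R^n$ by size and grouping them $r$ at a time gives
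\begin{equation}\label{eq:peel}
a=\sum_{i\ge0}a^{(i)},\qquad a^{(i)}\text{ is $r$-sparse},\qquad \|a^{(0)}\|\le\|a\|,\qquad\sum_{i\ge1}\|a^{(i)}\|\le\frac{\|a\|_1}{\sqrt r}.
\end{equation}
With $r=\bar q$, a bound for a seminorm or a bilinear form on $\bar q$-sparse unit vectors therefore extends to all vectors with $\|a\|_*\le1$.

The linear map from $\eps$ to the stacked $(v_t',u_t)'$ has norm at most $K$. Since $\|\Phi^j\|\le e^K$ for $j\le T$, the map from the stacked $v_t$ to the stacked $(\Phi-I)x_{t-1}$, $t\le T$, has norm at most $Ke^K$. Hence the map from $\eps$ to the stacked $\Delta x_t$ has norm bounded in terms of $K$.

Split $B$ into its first $n$ rows $B_v$ and its last row $B_u$, and define
\[
x_j^\circ=\frac1{\sqrt b}B_v\sum_{i=1}^bp_i\eps_{t_j+i},\qquad
u_j^\circ=\frac1{\sqrt b}B_u\sum_{i=1}^b\psi_i\eps_{t_j+i}.
\]
These variables depend only on the innovations inside block $j$. Put
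\[
\eta^2=\frac{\|\psi\|^2}{b}=2\sin^2\frac\pi b+2\sin^2\frac{2\pi}b ,
\]
so that $\eta\asymp k/T$. Because $p_1=p_{b+1}$, we have $\sum_ip_i\psi_i=\|\psi\|^2/2$. Thus
\begin{equation}\label{eq:moments}
\E x_j^\circ x_j^{\circ\prime}=\Omega,\qquad \E(u_j^\circ)^2=\eta^2B_uB_u',\qquad \E x_j^\circ u_j^\circ=\tfrac12\eta^2B_vB_u'.
\end{equation}

\begin{lemma}\label{l:contrast}
For a fixed unit vector $a$, we have $(\tilde X-X^\circ)a=F_a\eps$ with $\|F_a\|\le C(k/T+\chi/k)$. Moreover, w.h.p., for all three segments, all $k\in\cK$ and all $a\in\R^n$,
\[
\|(\tilde X-X^\circ)a\|\le C\rho_k\sqrt k\,\|a\|_*,\qquad \|\tilde U-U^\circ\|\le C\rho_k\sqrt k\,\eta,
\]
where $\rho_k=\sqrt{\bar m/k}\,(k/T+\chi/k)$ satisfies $\rho_k=o(\delta+k^{-1/2})$.
\end{lemma}

\begin{proof}
Fix a unit vector $c\in\R^k$. Let $f$ be the sequence on the integers that equals $c_jp_i/\sqrt b$ at time $t_j+i$ and is zero outside the blocks. Then $\|f\|=1$ and $\|\Delta f\|=\eta$. Write $B_{v,l}$ for the first $n$ rows of $B_l$. By \eqref{eq:contrast},
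\[
c'(\tilde X-X^\circ)a=\sum_t\sum_{l\ge0}(f_{t+l}-f_t)\,a'B_{v,l}\eps_t+a'(\Phi-I)\sum_tf_tx_{t-1}.
\]
As a linear form in $\eps$, the first term has norm at most $\sum_ll\|B_l\|\,\|\Delta f\|\le K\eta$.

For the second term, write $\sum_tf_tx_{t-1}=\sum_tG_t\Delta x_t$ with $G_t=\sum_{t'>t}f_{t'}$. Since $f$ sums to zero on each block, $G$ vanishes outside the blocks and $\|G\|\le b$. The second term therefore has norm at most $C\chi b/T\le C\chi/k$. This proves the bound on $F_a$.

For the error, let $f$ equal $c_j\psi_i/\|\psi\|$ at time $t_j+i$. The vector $\psi$, padded with zeros, has successive differences $O(b^{-2})$, including at its two ends, and $\|\psi\|\asymp b^{-1/2}$. So $\|\Delta f\|\le C/b$. The argument for the first term gives $\tilde U-U^\circ=\eta F\eps$ with $\|F\|\le Ck/T$.

Now apply \eqref{eq:norm} with $x=5\bar m$, and note that $k\le C\bar m$. Take a union bound over a net of $\bar q$-sparse unit vectors, the three segments and the $O(\log\bar m)$ grid points. Then use \eqref{eq:peel}. Finally,
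\[
\rho_k\le C\bar m/T+\chi(\sqrt{\bar m}/k_0)\,k^{-1/2},
\]
which is $o(\delta+k^{-1/2})$ by Assumptions \ref{a:dim} and \ref{a:grid}.
\end{proof}

\begin{lemma}\label{l:weights}
W.h.p., $\|\Omega\hat a-\iota\|^*\le C\delta$ and $\hat a'\Omega\hat a\asymp1$.
\end{lemma}

\begin{proof}
Let $\Gamma_l=\E v_{t+l}v_t'$. Condition 2 gives $\sum_{l\in\mathbb Z}\max(1,|l|)^\nu\|\Gamma_l\|\le K^2$. Hence $\|\E x_{t-1}v_{t'}'\|\le C$ and $\|\E x_{t-1}x_{t'-1}'\|\le CT$, which imply $\|\E\Delta x_t\Delta x_{t'}'-\Gamma_{t-t'}\|\le C/T$. The choice of $\ell$ gives $(\ell+1)^{-\nu}\le\delta$ and $\ell\bar m/T\le\delta^2$. It follows that
\[
\|\E\hat\Omega-\Omega\|\le K^2(\ell+1)^{-\nu}+K^2/T_0+C\ell/T\le C\delta .
\]

For fixed unit vectors $a$ and $h$, we have $h'\hat\Omega a=T_0^{-1}\eps'H_h'JH_a\eps$. Here $H_a\eps=(a'\Delta x_t)_{t\le T_0}$, so that $\|H_a\|\le C$, and $J$ is the band matrix with entries $1\{|t-t'|\le\ell\}$. We have $\|J\|\le3\ell$ and $\|J\|_F^2\le3\ell T_0$. By \eqref{eq:HW} with $x=5\bar m$, the deviation from the mean is at most $C(\sqrt{\ell\bar m/T}+\ell\bar m/T)\le C\delta$. The union bound over pairs of net points and \eqref{eq:peel} now give, w.h.p.,
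\[
\|(\hat\Omega-\Omega)a\|^*\le C\delta\|a\|_*\qquad\text{for all }a .
\]

By conditions 3 and 4, the vector $a_0=\Omega^{-1}\iota$ is feasible in \eqref{eq:ahat}. Therefore
\[
\|\Omega\hat a-\iota\|^*\le\|\hat\Omega\hat a-\iota\|^*+C\delta\le\|(\hat\Omega-\Omega)a_0\|^*+C\delta\le C\delta .
\]
Since $\|\iota\|_*\le2$, the first entry of $\Omega\hat a$ is eventually at least $1/2$. Together with $K^{-1}I\preceq\Omega\preceq K^2I$ and $\|\hat a\|\le2K$, this gives the second claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:honest}]
Put $h_k=\beta-\hat\beta^{(k)}$ and $\sigma_k^2=\|h_k\|^2+\eta^2$, where $\eta$ corresponds to $k$. The vector $h_k$ has at most $6\bar q$ nonzero entries, so $\|h_k\|_*\le4\|h_k\|$. In the second or third segment define
\[
e=\tilde Xh_k+\tilde U,\qquad e^\circ=X^\circ h_k+U^\circ,\qquad w=\tilde X\hat a,\qquad w^\circ=X^\circ\hat a .
\]
Lemma \ref{l:contrast} is uniform in the direction, so it applies to the random vectors $h_k$ and $\hat a$. W.h.p., for all $k\in\cK$,
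\begin{equation}\label{eq:approx}
\|e-e^\circ\|\le C\rho_k\sqrt k\,\sigma_k,\qquad\|w-w^\circ\|\le C\rho_k\sqrt k .
\end{equation}
Let $\cF_i$ be generated by the innovations up to the end of segment $i$. The pilots and $\hat a$ are $\cF_1$-measurable, and $\hat k$ is $\cF_2$-measurable.

\emph{The choice of $k$.} Given $\cF_1$, the entries of $e^\circ$ in the second segment are independent and centered. By \eqref{eq:moments}, their common variance is
\begin{equation}\label{eq:vare}
h_k'\Omega h_k+\eta^2B_uB_u'+\eta^2h_k'B_vB_u'\asymp\sigma_k^2 ,
\end{equation}
because the last term is at most $C\eta\sigma_k^2$ in absolute value and $\eta\to0$. Their fourth moments are at most $C\sigma_k^4$. By Chebyshev's inequality, $\|e^\circ\|^2/k$ is within a factor $2$ of its mean except with probability $C/k$. These probabilities sum over $\cK$ to at most $C/k_0\to0$. With \eqref{eq:approx}, we obtain w.h.p.\ that $\hat\sigma_k\asymp\sigma_k$ for all $k\in\cK$. Hence
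\begin{equation}\label{eq:select}
\sigma_{\hat k}(\hat k^{-1/2}+\delta)\le C\min_{k\in\cK}\sigma_k(k^{-1/2}+\delta).
\end{equation}

\emph{The third segment.} Condition on $\cF_2$, and restrict attention to the $\cF_1$-measurable event of Lemma \ref{l:weights}. Write $k=\hat k$, $h=h_{\hat k}$ and $\sigma=\sigma_{\hat k}$. The pairs $(w_j^\circ,e_j^\circ)$ are independent and centered, with variances $s_w^2\asymp1$ and $s_e^2\asymp\sigma^2$. Their covariance is
\[
s_{we}=\hat a'\Omega h+\tfrac12\eta^2\hat a'B_vB_u'
=\iota'h+(\Omega\hat a-\iota)'h+\tfrac12\eta^2\hat a'B_vB_u' .
\]
By Lemma \ref{l:weights} and $\eta=o(\delta)$, we have $|s_{we}-\iota'h|\le C\delta\sigma$.

By Chebyshev's inequality, each of $\|w^\circ\|^2/k$, $\|e^\circ\|^2/(k\sigma^2)$ and $w^{\circ\prime}e^\circ/(k\sigma)$ differs from its conditional mean by $O_p(k^{-1/2})$. Set $s^2=(s_w^2s_e^2+s_{we}^2)/k$, so that $s^2\asymp\sigma^2/k$. Then \eqref{eq:approx} gives $\hat s/s\to1$ in probability. It also gives $|w'e-w^{\circ\prime}e^\circ|/k\le C\rho_k\sigma$ w.h.p. Since $\check\beta_1-\beta_1=w'e/k-\iota'h$, we conclude that w.h.p.
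\begin{equation}\label{eq:expansion}
\check\beta_1-\beta_1=\frac1k\sum_{j=1}^k(w_j^\circ e_j^\circ-s_{we})+\zeta,\qquad
|\zeta|\le C\delta\sigma+o(1)\frac{\sigma}{\sqrt k}.
\end{equation}

Write $w_j^\circ=\sum_i\lambda_i\epsilon_i$ and $e_j^\circ=\sum_i\gamma_i\epsilon_i$, where the $\epsilon_i$ run over the scalar innovations in block $j$. Then $\max_i\lambda_i^2\le C/b$, and
\[
\var(w_j^\circ e_j^\circ)=s_w^2s_e^2+s_{we}^2+\sum_i\lambda_i^2\gamma_i^2(\E\epsilon_i^4-3)=ks^2\big(1+O(1/b)\big).
\]
The third absolute moments of the products are at most $C\sigma^3$. As $k\ge k_0\to\infty$, the Berry--Esseen theorem shows that the average in \eqref{eq:expansion}, divided by $s$, converges uniformly in distribution to $N(0,1)$.

W.h.p.\ we have $|\zeta|/\hat s\le C\delta\sqrt k+o(1)$. Taking $D\ge C$ proves (i). If $\bar m\delta^2\to0$, then $\delta\sqrt k\to0$, which proves (iii). Finally, $|\CI|\le C\sigma(k^{-1/2}+\delta)$ w.h.p., and \eqref{eq:select} gives (ii).
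\end{proof}

\subsection{Proof of theorem \ref{thm:upper}}

\begin{proof}
Let $k$ be the smallest element of $\cK$ that is at least $A^3(q+1)\log n$. It exists, and $k\le\max(k_0,4A^3m)$. The corresponding $r$ is at least $q+1$, so $\beta$ is $r$-sparse. By Theorem \ref{thm:honest}(ii), it suffices to show that $\|\hat\beta^{(k)}-\beta\|\le Ck/T$ w.h.p.

For a fixed unit vector $g$, we have $\tilde Xg=F\eps$ with $\|F\|$ bounded in terms of $K$ alone. By Lemma \ref{l:contrast} and \eqref{eq:moments}, $\E\|\tilde Xg\|^2/k=g'\Omega g+o(1)$. Apply \eqref{eq:HW} with $x=3A^2r\log n\le3k/A$, and take a union bound over a net of $A^2r$-sparse unit vectors. W.h.p., $\|\tilde Xg\|^2/k$ is within $C_K/\sqrt A$ of its mean for all such vectors, where $C_K$ depends only on $K$. For large $A$ we obtain
\[
c_1\|g\|\le\frac{\|\tilde Xg\|}{\sqrt k}\le C_1\|g\|\qquad\text{for all $A^2r$-sparse }g,
\]
with $c_1=(2K)^{-1/2}$ and $C_1=2K$. Put $\lambda=(Ar)^{-1/2}$, and suppose also that $\sqrt A\ge\max(c_1+C_1,4/c_1)$. Using \eqref{eq:peel} with groups of size $A^2r$, we get for every $g\in\R^n$
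\begin{equation}\label{eq:re}
c_1\|g\|\le\frac{\|\tilde Xg\|}{\sqrt k}+\frac{c_1+C_1}{A\sqrt r}\|g\|_1\le\frac{\|\tilde Xg\|}{\sqrt k}+\lambda\|g\|_1 .
\end{equation}

Now take $g=\tilde\beta-\beta$. Comparing the criterion \eqref{eq:pilot} at $\tilde\beta$ and at $\beta$ yields
\[
\frac{\|\tilde Xg\|}{\sqrt k}+\lambda\|g\|_1\le\frac{2\|\tilde U\|}{\sqrt k}+2\lambda\sum_{j:\,\beta_j\ne0}|g_j|\le\frac{2\|\tilde U\|}{\sqrt k}+\frac{2\|g\|}{\sqrt A}.
\]
With \eqref{eq:re}, this gives $\|g\|\le4\|\tilde U\|/(c_1\sqrt k)$. We have $\tilde U=\eta F\eps$ with $\|F\|\le K$, so \eqref{eq:norm} with $x=k$ gives $\|\tilde U\|\le C\eta\sqrt k$ w.h.p. Lastly, $\hat\beta^{(k)}$ is a closest $r$-sparse vector to $\tilde\beta$. Hence $\|\hat\beta^{(k)}-\beta\|\le2\|g\|\le Ck/T$.
\end{proof}

\section{Proof of theorem \ref{thm:lower}}

Let $N=n-1$, and let $V$ be the $T\times N$ matrix of increments of the controls. In all processes below, $V$ has i.i.d.\ $N(0,1)$ entries. Let $\pi_r$ be the uniform law on vectors in $\R^N$ that have $r$ entries equal to $r^{-1/2}$ and the others zero. The next lemma says that a sparse direction is invisible if it carries little information.

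\begin{lemma}\label{l:hide}
For each unit vector $h\in\R^N$, let $(V,Z)$ be centered and jointly Gaussian under $P_h$. Suppose that $Z$ depends on $V$ only through $Vh$, that the law of $(Vh,Z)$ does not depend on $h$, and that the mutual information $\mathcal I$ between $Vh$ and $Z$ is finite. Let $Q$ be the product of the laws of $V$ and $Z$, and let $\bar P=\int P_h\,d\pi_r(h)$. Then
\[
\chi^2(\bar P\,\|\,Q)\le\exp\big(r^2e^{2\mathcal I/r}/N\big)-1 .
\]
\end{lemma}

\begin{proof}
Pass to canonical coordinates for $Vh$ and $Z$. The transformations do not depend on $h$, and the one applied to $Vh$ is orthogonal. The canonical correlations $\varrho_i\in[0,1)$ satisfy $-\sum_i\log(1-\varrho_i^2)=2\mathcal I$. With $H_d$ the orthonormal Hermite polynomials, Mehler's formula gives
\[
\frac{dP_h}{dQ}=\prod_i\sum_{d\ge0}\varrho_i^dH_d\big((Vh)_i\big)H_d(Z_i).
\]
Under $Q$, the variables $(Vh)_i$ and $(V\tilde h)_i$ have correlation $h'\tilde h$. For $h$ and $\tilde h$ in the support of $\pi_r$, this lies in $[0,1]$. By Bernoulli's inequality,
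\[
\E_Q\Big[\frac{dP_h}{dQ}\frac{dP_{\tilde h}}{dQ}\Big]=\prod_i\big(1-\varrho_i^2\,h'\tilde h\big)^{-1}\le\exp(2\mathcal I\,h'\tilde h).
\]
For independent draws from $\pi_r$, the overlap $r\,h'\tilde h$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $r$ and $r/N$ \citep[Theorem 4]{hoeffding1963}. Hence $1+\chi^2\le(1+re^{2\mathcal I/r}/N)^r$, and the claim follows.
\end{proof}

Fix $c=\min(\kappa,1)/10$ and put $\tau=cm/T$. For $r\le\bar q$, Lemma \ref{l:hide} shows that
\begin{equation}\label{eq:hide}
\mathcal I\le5c\,r\log n\quad\Longrightarrow\quad\TV(\bar P,Q)\to0,
\end{equation}
because then $r^2e^{2\mathcal I/r}\le n^{1-\kappa}$.

Let $S$ be the $T\times T$ lower triangular matrix of ones. Its singular values are
\[
s_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\le\frac{3T}{2j},\qquad j=1,\dots,T .
\]
Bounding the sums by integrals over $(0,\infty)$ gives
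\begin{equation}\label{eq:sums}
\sum_j\log(1+\tau^2s_j^2)\le\frac{3\pi}{2}\tau T\le5\tau T,\qquad
\sum_j\frac{s_j^2}{1+\tau^2s_j^2}\le\frac{3\pi T}{4\tau}\le\frac{3T}{\tau}.
\end{equation}
Let $V_1\in\R^T$ contain the increments of the first regressor. Let $Q_\theta$ be the law of $(V,V_1,Y)$ when
\[
Y=\theta SV_1+\tau S\omega^\dagger+U^\dagger ,
\]
and $V$, $V_1$, $\omega^\dagger$ and $U^\dagger$ are independent with i.i.d.\ $N(0,1)$ entries. Under $Q_\theta$ the regression error contains a random walk that is not among the candidates. This law is outside our model, but we show that mixtures of processes in the model are close to it.

\begin{proof}[Proof of theorem \ref{thm:lower}]
\emph{Step 1: an omitted trend.} Let $\bar P_\theta$ be the mixture, over $h\sim\pi_q$, of the processes in $\cP^0(q)$ with $\mu=0$ and $\beta=(\theta,\tau h')'$. For $\theta=0$, apply Lemma \ref{l:hide} with $Z=(V_1,Y)$. The product law is $Q_0$, and
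\[
\mathcal I=\tfrac12\log\det(I+\tau^2SS')\le3cm
\]
by \eqref{eq:sums}. Thus $\TV(\bar P_0,Q_0)\to0$. The bijection that replaces $Y$ by $Y+\theta SV_1$ shows that $\TV(\bar P_\theta,Q_\theta)=\TV(\bar P_0,Q_0)$. The Kullback--Leibler divergence of $Q_\theta$ from $Q_0$ is
\[
\frac{\theta^2}{2}\,\mathrm{trace}\big(S'(I+\tau^2SS')^{-1}S\big)\le\frac{3\theta^2T}{2\tau}.
\]
By Pinsker's inequality, uniformly in $\theta$,
\begin{equation}\label{eq:tv1}
\TV(\bar P_\theta,\bar P_0)\le|\theta|\sqrt{T/\tau}+o(1).
\end{equation}

\emph{Step 2: a hidden long-run correlation.} We construct processes in $\cP(\bar q)$ with $|\beta_1|\ge c\tau\delta$ whose mixture is also close to $Q_0$. Let $\ell$ be the bandwidth of Section \ref{algo}, and put
\[
g_0=c\delta,\qquad g(z)=\frac{g_0}{\ell}(1+z+\dots+z^{\ell-1}).
\]
For a polynomial, let $\|\cdot\|_1$ denote the sum of its absolute coefficients. By the Fej\'er--Riesz theorem, there is a real polynomial $f$ of degree less than $\ell$, with $f(0)>0$ and no zeros in the closed unit disc, such that $|f|^2+|g|^2=1$ on the unit circle. It equals $\exp(d_0/2+\sum_{l\ge1}d_lz^l)$, where the $d_l$ are the Fourier coefficients of $\log(1-|g|^2)$. Since $\sum_{l\in\mathbb Z}|d_l|\le-\log(1-g_0^2)$, we have
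\[
\|f-1\|_1\le(1-g_0^2)^{-1/2}-1\le g_0,\qquad f_0:=f(1)=\sqrt{1-g_0^2}.
\]
Write $f^\sharp(z)=z^{\ell-1}f(1/z)$ and $g^\sharp(z)=z^{\ell-1}g(1/z)$.

Let the increments $v_{-1,t}\in\R^N$ of the controls, and the scalars $\epsilon_t$ and $u_t^\dagger$, be independent standard Gaussian white noises indexed by the integers. Given $h$ in the support of $\pi_{\bar q}$, set $\omega_t=h'v_{-1,t}$. With $L$ the lag operator, define
\[
v_{1t}=g(L)\omega_t+f(L)\epsilon_t,\qquad \omega_t^\dagger=f^\sharp(L)\omega_t-g^\sharp(L)\epsilon_t .
\]
The transfer matrix of this filter is unitary on the unit circle. So $v_{1t}$ and $\omega_t^\dagger$ are independent standard Gaussian white noises. Next,
\[
\omega_t^\dagger-\frac{\omega_t-g_0v_{1t}}{f_0}
=\Big(f^\sharp-\frac{1-g_0g}{f_0}\Big)(L)\,\omega_t+\Big(\frac{g_0f}{f_0}-g^\sharp\Big)(L)\,\epsilon_t .
\]
Both polynomials on the right vanish at $z=1$ and have bounded $\|\cdot\|_1$ norm. The right side is therefore $\xi_t-\xi_{t-1}$, where $\xi_t$ is a causal moving average of $(\omega_t,\epsilon_t)$ with at most $\ell-1$ terms and bounded coefficients. If $\ell=1$, then $\xi_t=0$.

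Define a process \eqref{eq:model} by $\Phi=I$ and
\[
\beta=\frac{\tau}{f_0}(-g_0,h')',\qquad u_t=u_t^\dagger+\tau\xi_t .
\]
Summing the preceding identity over time gives
\begin{equation}\label{eq:ydagger}
y_t=\mu+\tau\xi_0+y_t^\dagger,\qquad y_t^\dagger=\tau\sum_{i=1}^t\omega_i^\dagger+u_t^\dagger .
\end{equation}

We check that this process belongs to $\cP(\bar q)$ for large $T$. Take $\eps_t=(\epsilon_t,v_{-1,t}',u_t^\dagger)'$. For finite $\nu$ we have $\ell^\nu\delta\le1$ and $\tau\ell^{\nu+1}\le c\delta$. Hence
\[
\|B_0-I\|+\sum_{l\ge1}l^\nu\|B_l\|\le\ell^\nu(\|f-1\|_1+\|g\|_1)+C\tau\ell^{\nu+1}\le2c+o(1)\le\tfrac14 .
\]
For $\nu=\infty$ we have $\ell=1$, and the left side is at most $2g_0\le1/4$. Conditions 1--3 follow, since $K\ge2$. Moreover,
\[
\Omega=\begin{pmatrix}1&g_0h'\\ g_0h&I\end{pmatrix},\qquad
\|\Omega^{-1}\iota\|_1=\frac{1+g_0\sqrt{\bar q}}{f_0^2}\le2\sqrt{\bar q},
\]
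which is condition 4.

Now apply Lemma \ref{l:hide} with $r=\bar q$ and $Z=(V_1,Y^\dagger)$. The product law is again $Q_0$. The cross-covariance $G$ of $V_1$ and $Vh$ is a Toeplitz matrix with $\|G\|\le g_0\le1/2$. Since $\ell\ge\frac12(T/\bar m)^{1/(2\nu+1)}$, we have $\|G\|_F^2\le Tg_0^2/\ell\le2c^2\bar m$. Therefore
\[
\mathcal I(Vh;V_1)=-\tfrac12\log\det(I-GG')\le\|G\|_F^2\le2c^2\bar m .
\]
Given $(\omega_t^\dagger)_{1\le t\le T}$, the vector $Y^\dagger$ is independent of $(Vh,V_1)$. By the chain rule, data processing and \eqref{eq:sums},
\[
\mathcal I(Vh;Y^\dagger\mid V_1)\le\mathcal I(Vh,V_1;Y^\dagger)\le\mathcal I(\omega^\dagger;Y^\dagger)\le3cm .
\]
The total information is at most $5c\bar m$. By \eqref{eq:hide}, the mixture law of $(V,V_1,Y^\dagger)$ over $h\sim\pi_{\bar q}$ is within $o(1)$ of $Q_0$ in total variation. By Step 1, it is also within $o(1)$ of $\bar P_0$.

It remains to remove the term $\tau\xi_0$ in \eqref{eq:ydagger}. Give $\mu$ an independent $N(0,M^2)$ prior, here and in all the mixtures $\bar P_\theta$. Adding this intercept cannot increase any of the distances above. Deleting $\tau\xi_0$ then changes the law of the data by at most $\tau\E|\xi_0|/M$ in total variation, which tends to zero if $M=M_T$ is large enough. We have obtained a mixture $\bar P^\dagger$ of processes in $\cP(\bar q)$, all with $\beta_1=\theta^\dagger:=-\tau g_0/f_0$, such that
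\begin{equation}\label{eq:tv2}
\TV(\bar P^\dagger,\bar P_0)\to0,\qquad|\theta^\dagger|\ge c^2m\delta/T .
\end{equation}

\emph{Step 3: conclusion.} Let $\CI$ be honest over $\cP^0(q)$, and take $\theta=(\frac12-\alpha)\sqrt{\tau/T}$. By \eqref{eq:tv1},
\[
\bar P_0\big(0\in\CI,\ \theta\in\CI\big)\ge1-2\alpha-\big(\tfrac12-\alpha\big)-o(1)=\tfrac12-\alpha-o(1).
\]
On this event, $|\CI|\ge(\frac12-\alpha)\sqrt{cm}/T$. If $\CI$ is honest over $\cP(\bar q)$, then \eqref{eq:tv2} also gives
\[
\bar P_0\big(0\in\CI,\ \theta^\dagger\in\CI\big)\ge1-2\alpha-o(1).
\]
On this event, $|\CI|\ge c^2m\delta/T$. For each $T$, use the larger of the two bounds. Since $\bar P_0$ is a mixture of elements of $\cP^0(q)$, this proves (i).

For (ii), choose $\lambda_T=o(\sqrt m/T)$ such that $|\CI|\le\lambda_T$ w.h.p., uniformly over $\cP^0(q)$. Fix an integer $J$, and put $\theta_j=2j\lambda_T$ for $j=1,\dots,J$. The events $\{\theta_j\in\CI,\ |\CI|\le\lambda_T\}$ are disjoint, so one of them has $\bar P_0$-probability at most $1/J$. By \eqref{eq:tv1}, the coverage under the corresponding $\bar P_{\theta_j}$ is at most $1/J+o(1)$. As $J$ is arbitrary, the smallest coverage over $\cP^0(q)$ tends to zero.
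\end{proof}

\end{document}
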